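# On the regularity of optimal junction controls for conservation laws on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar conservation laws with uniformly concave fluxes on a finite network. Inflow controls act at the junctions under fixed polyhedral constraints, such as constant distribution matrices. For bounded measurable initial data, we prove that every admissible control can be replaced by one that is locally Lipschitz continuous for positive times, sends the same mass through each end of each road, and has no larger total variation. Its derivative at a junction is at most $C(1/t+1/L)$, where $L$ is the length of the shortest adjacent road and $C$ depends only on that junction and on the adjacent fluxes. Hence the problem of minimizing the total variation among the controls that maximize the flow has a locally Lipschitz solution on every such network. Its value is finite for BV data, with no a priori bound on the controls. Uniform concavity cannot be dropped. If the second derivative of a concave flux vanishes at one interior point where the slope is positive, we construct a network with three junctions and BV data on which every maximizer has infinite total variation.

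**MSC 2020:** 35L65, 35R02, 49N60, 90B20.

## 1. Introduction

This paper concerns the optimal control of scalar conservation laws on a finite network. Each road $e$ is a bounded interval or a half-line $I_e$, on which the density solves
$$
\partial_t u_e+\partial_x f_e(u_e)=0,\qquad u_e(0,\cdot)=\overline u_e, \tag{1.1}
$$
with a concave flux, as in the Lighthill–Whitham–Richards traffic model. We call *port* a finite endpoint $x_i$ of a road $e$, and we write
$$
\gamma_i(t)\doteq f_e(u_e(t,x_i)) \tag{1.2}
$$
for the flux through it. The roads are coupled by linear conditions on the fluxes at each junction. For example, a distribution matrix may determine the outgoing fluxes from the incoming ones.

These conditions leave room for infinitely many solutions, and one is often selected by a Riemann solver [7]. We adopt instead the viewpoint of Ancona, Cesaroni, Coclite and Garavello [1], who treat $\gamma=(\gamma_i)$ as an *inflow control*. They proposed a problem on two levels. First one solves
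$$
\max_{\gamma\in\mathcal U}\ \mathcal J(\gamma), \tag{1.3}
$$
where $\mathcal U$ is the set of admissible controls and $\mathcal J$ is, typically, the mass delivered up to a time $T$. Then one looks for the maximizer that oscillates least:
$$
\min_{\gamma\in\mathcal U_{max}}\ \sum_i \operatorname{TV}_{(0,T)}(\gamma_i). \tag{1.4}
$$
Problem (1.4) has content only if some maximizer has bounded variation. The basic question is therefore whether maximal flow can force the controller to oscillate.

In [1], solutions of (1.4) at a single junction are obtained by imposing a bound on the variation of all the controls. In [2] the same authors remove this bound for one incoming and one outgoing road with the same flux. There the entropy solution on the line is a maximizer, and its flux at the node has bounded variation by [10]. They prove that it solves a version of (1.4) for monotone data, and that it may fail to do so otherwise. When its flux is not monotone, they conjecture that optimal controls are piecewise constant and produce a shock tangent to the junction.

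With several incoming roads there is no such distinguished maximizer. On a network, moreover, each junction receives the waves generated by the controls of its neighbours. To our knowledge, no bound on the variation of optimal controls was available in either case. Measurable optimal controls were obtained in [4] for networks with queues at the nodes. For a flux limiter on the line they were obtained in [5], together with bang-bang results for functionals of a different type. Convex formulations of traffic problems were developed in [6, 16] and, for cell models, in [8].

The object of this paper is to answer the question on every finite network with uniformly concave fluxes and time-independent polyhedral junction constraints. Our main result (Theorem 2.1) does not depend on a choice of functional. Every admissible control can be replaced by an admissible control $\widehat\gamma$ with the same total flux at each port, with no larger variation, and such that at each junction $v$
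$$
|\widehat\gamma_v'(t)|\le C\Big(\frac1t+\frac1L\Big). \tag{1.5}
$$
Here $L$ is the length of the shortest road at $v$. The constant is explicit, and it is independent of the initial data, of $T$, and of the rest of the network. The fluxes at any prescribed set of junctions, such as the entrances and the exits, can be left unchanged.

It follows that (1.4) has a solution satisfying (1.5), and that its value is finite for BV data (Theorem 2.2). For BV data, weighted travel times can also be minimized by controls of bounded variation (Theorem 2.3). In terms of traffic, a controller who knows the initial state gains no throughput by switching abruptly, even when strong shocks are heading for the junction.

These conclusions depend on the curvature of the flux. If $f''$ vanishes at a single interior point where $f'>0$, there is a network with BV data on which all maximizers have infinite variation (Theorem 2.4). For the triangular flux this occurs with $C^1$ data, and on every subinterval of a time window. A different contrast between triangular and strictly concave fluxes, concerning fast periodic signals, was observed in [13].

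The proof starts from the Lax–Hopf formula, which turns admissibility into linear inequalities on the cumulative fluxes. This idea is taken from [6, 16]. The inequalities confine the cumulative fluxes at a junction between semiconcave and semiconvex obstacles, however rough the neighbouring controls are. For a scalar unknown, regularity in such a situation is familiar from the Lewy–Stampacchia inequality [15] and from the construction of $C^{1,1}$ subsolutions in [3].

Here the unknown is a vector and its derivative is constrained as well. The active constraints are in general linearly dependent, so that the regularity theory of [12] does not apply. We use instead Rockafellar's conformal decomposition [17]. It splits each jump of a discretized control into elementary pieces, each of which can be reduced unless it meets an obstacle.

The paper is organized as follows. Section 2 contains the setting and the statements. Section 3 characterizes the admissible controls. Section 4 presents the examples and proves Theorem 2.4. Section 5 proves the regularity results. The Appendix contains an estimate on the unconstrained flux at a port.

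## 2. Preliminaries and main results

A network has finitely many roads. Each $I_e$ is one of the intervals $(-\infty,0)$, $(0,L_e)$, $(0,+\infty)$, and we set $L_e=+\infty$ for half-lines. The road carries a flux $f_e:[0,R_e]\to\mathbb R$ and a measurable datum $\overline u_e:I_e\to[0,R_e]$. We always assume:

**(C)** $f_e$ is concave, Lipschitz continuous and not identically zero, and $f_e(0)=f_e(R_e)=0$.

We denote by $\Lambda_e$ its Lipschitz constant and by $c_e=f_e(\theta_e)$ its maximum. The regularity results also require:

**(UC)** $f_e\in C^2([0,R_e])$ and $f_e''\le-\kappa_e<0$.

Objects attached to the road of a port $i$ carry the index $i$. On a bounded road, $i^*$ denotes the other port. The ports are partitioned into *junctions* $v\in V$, and $i,i^*$ always belong to different junctions (see Remark 3.1). Cycles, parallel roads and junctions with a single port are allowed. Each junction is given a convex polytope
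$$
P_v\subset\prod_{i\in v}[0,c_i],\qquad 0\in P_v .
$$
The main example is the set of vectors in this box with $\xi_{out}=A\,\xi_{in}$, for a constant distribution matrix $A$. If the matrix is itself a control, one only imposes the conservation of mass. Further linear inequalities, such as a junction capacity, may be added.

We fix $T>0$. For vectors, $|\cdot|$ is the maximum norm, and $\operatorname{TV}$ is the essential variation.

### 2.1. Admissible junction controls

**Definition 2.1.** An *entropy solution* of (1.1) is a function $u\in C([0,T];L^1_{loc}(I))$ with values in $[0,R]$ and $u(0)=\overline u$, which satisfies the Kružkov inequalities in $(0,T)\times I$. Its *count function* is the Lipschitz function $W$ on $[0,T]\times\overline I$ such that
$$
\partial_tW=f(u),\qquad \partial_xW=-u,\qquad W(0,x)=\overline W(x)\doteq-\int_0^x\overline u .
$$
Its *flux at the port* $i$ is $\partial_tW(\cdot,x_i)$.

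Under (UC) the solution has one-sided traces, and this flux coincides with (1.2); see [1, Section 2].

**Definition 2.2.** A measurable function $\gamma=(\gamma_i)$ on $(0,T)$ is an *admissible control* if:

1. $\gamma_v(t)\doteq(\gamma_i(t))_{i\in v}\in P_v$ for a.e. $t$ and every junction $v$;
2. on each road there is an entropy solution whose fluxes at the ports are the corresponding $\gamma_i$.

We denote by $\mathcal U$ the set of admissible controls, and we call $N_i(t)\doteq\int_0^t\gamma_i$ the *count* at the port $i$.

For one junction with a constant distribution matrix, this is the notion introduced in [1]. On each road we set
$$
\Omega\doteq\{(q,-u):0\le u\le R,\ 0\le q\le f(u)\},\qquad G(\tau,z)\doteq\max_{(q,-u)\in\Omega}(\tau q-zu), \tag{2.1}
$$
for $(\tau,z)\in\mathbb R^2$. For each port we define
$$
D_i(t)\doteq\inf_{y\in\overline I}\big\{\overline W(y)-\overline W(x_i)+G(t,x_i-y)\big\}, \tag{2.2}
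$$
and, if its road is bounded,
$$
\phi_i(\tau)\doteq\overline W(x_{i^*})-\overline W(x_i)+G(\tau,x_i-x_{i^*}). \tag{2.3}
$$
On a half-line, $D_i(t)$ is the largest mass that the road can deliver, or absorb, up to time $t$.

**Proposition 2.1.** *Assume (C). A measurable function $\gamma$, with $\gamma_v\in P_v$ a.e. for every $v$, is admissible if and only if, for all $s,t\in[0,T]$,*
$$
N_i(t)\le D_i(t)\qquad\text{at every port}, \tag{2.4}
$$
$$
N_i(t)\le N_{i^*}(s)+\phi_i(t-s)\qquad\text{at every port of a bounded road}. \tag{2.5}
$$
*In particular, $\mathcal U$ is nonempty, convex and weakly compact in $L^2$.*

We say that a port $i$ is *in contact at time $t$* if equality holds in one of the inequalities (2.4), (2.5) in which $N_i(t)$ appears, on either side.

### 2.2. The control problem

Given continuous concave functions $J_i:[0,c_i]\to\mathbb R$, we set
$$
\mathcal J(\gamma)\doteq\sum_i\int_0^TJ_i(\gamma_i(t))\,dt . \tag{2.6}
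$$
The total flux through any set of ports is a special case. Let $\mathcal U_{max}$ be the set of maximizers of $\mathcal J$ on the whole of $\mathcal U$. The min-max problem is
$$
\min_{\gamma\in\mathcal U_{max}}\mathcal F(\gamma),\qquad \mathcal F(\gamma)\doteq\sum_i\operatorname{TV}_{(0,T)}(\gamma_i)\in[0,+\infty]. \tag{2.7}
$$
Nothing changes in Theorem 2.2 below if the sum is restricted to the incoming ports, as in [1].

**Definition 2.3.** We write $\widehat\gamma\preceq\gamma$ if, for every port $i$ and every continuous convex function $\Phi:[0,c_i]\to\mathbb R$,
$$
\int_0^T\Phi(\widehat\gamma_i)\,dt\le\int_0^T\Phi(\gamma_i)\,dt,\qquad \operatorname{TV}_{(0,T)}(\widehat\gamma_i)\le\operatorname{TV}_{(0,T)}(\gamma_i).
$$

Taking $\Phi$ linear, we see that the two controls then have the same total flux at every port.

One geometric constant enters the estimates. Fix a finite set $\mathcal A_v$ of vectors, containing the coordinate vectors, such that $P_v$ is defined by bounds on the linear forms $a\cdot\xi$, $a\in\mathcal A_v$. A vector $r\ne0$ is an *elementary direction* if
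$$
\mathbb Rr=\operatorname{span}(P_v)\cap\mathcal B^\perp\qquad\text{for some }\mathcal B\subset\mathcal A_v .
$$
There are finitely many such lines. We set
$$
\chi_v\doteq\max\big\{|r|/|r_i| :\ r\text{ elementary},\ r_i\ne0\big\},
$$
and $\chi_v\doteq1$ if $P_v=\{0\}$. This is a circuit imbalance in the sense of linear programming [11]. If only the conservation of mass is imposed, in particular at a merge, then $\chi_v=1$. For a distribution matrix $A$, Cramer's rule bounds $\chi_v$ by the inverse of the smallest modulus of a nonzero minor of $A$.

### 2.3. Main results

**Theorem 2.1.** *Assume (C) and (UC). For every $\gamma\in\mathcal U$ and every $V_0\subset V$ there is $\widehat\gamma\in\mathcal U$ with the following properties.*

1. *$\widehat\gamma\preceq\gamma$, and $\widehat\gamma_v=\gamma_v$ for $v\notin V_0$.*
2. *For $v\in V_0$, the function $\widehat\gamma_v$ is locally Lipschitz continuous on $(0,T]$, and*
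$$
|\widehat\gamma_v'(t)|\le\chi_v\sum_{i\in v}\frac{\Lambda_i^2}{\kappa_i}\Big(\frac1t+\frac{\Lambda_i}{L_i}\Big)\qquad\text{for a.e. }t, \tag{2.8}
$$
$$
\operatorname{TV}_{(0,T)}(\widehat\gamma_v)\le M_v\doteq\chi_v\sum_{i\in v}\Big(\Lambda_i\operatorname{TV}(\overline u_i)+c_i+\frac{\Lambda_i^3\,T}{\kappa_iL_i}\Big). \tag{2.9}
$$

The bound (2.8) holds for all measurable data, while $M_v$ is finite for BV data. By item 1, every functional of the fluxes at the junctions outside $V_0$ is preserved, whatever its form. One can also arrange that the traffic is never delayed, except near the junctions.

**Corollary 2.1.** *Assume (C) and (UC), and let $0<2\ell<\min_eL_e$. Let $\gamma\in\mathcal U$ be realized by count functions $W_e$. There is an admissible $\widehat\gamma\preceq\gamma$ which satisfies (2.8) at every junction, with $\ell$ in place of $L_i$. It is realized by count functions such that $\widehat W_e(t,x)\ge W_e(t,x)$ for all $t$ and all $x$ at distance at least $\ell$ from the ports.*

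**Theorem 2.2.** *Assume (C) and (UC). Problem (2.7) has a unique solution $\gamma^*$ of least $L^2$ norm, and the following hold.*

1. *$\gamma^*$ is locally Lipschitz continuous on $(0,T]$ and satisfies (2.8), (2.9) at every junction. In particular, the value of (2.7) is finite for BV data.*
2. *$\gamma_v^*$ is constant on every time interval on which no port of $v$ is in contact.*
3. *If its count satisfies $N_i(t)=D_i(t)$ at some $t\in(0,T)$, then $D_i$ is differentiable at $t$ and $\gamma_i^*(t)=D_i'(t)$.*
4. *If all the $J_i$ are strictly concave, then $\gamma^*$ is the only maximizer of $\mathcal J$.*

**Remark 2.1.** For a single junction of half-lines, $M_v$ does not depend on $T$. Hence, under (UC), for a fixed matrix and functionals of the form (2.6), the constraint $\operatorname{TV}(\gamma_i)\le M$ of [1] does not lower the maximum once $M\ge M_v$. In the presence of bounded roads, we do not know whether the linear growth in $T$ is optimal.

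**Remark 2.2.** Items 2 and 3 are counterparts of the two features conjectured in [2]: the control is constant away from the obstacles, and the count leaves $D_i$ tangentially. Piecewise constancy fails already at a merge (Example 4.1). The functional of [2] contains additional jump terms at $t=0$ and $t=T$, and we make no claim on the conjecture in its original form.

The mass on a bounded road is an affine function of the counts at its ports. Minimizing a weighted total travel time therefore amounts to maximizing
$$
\mathcal H(\gamma)\doteq\int_0^T\sum_ih_iN_i(t)\,dt
$$
for suitable constants $h_i\in\mathbb R$.

**Theorem 2.3.** *Assume (C) and (UC). For every $\gamma\in\mathcal U$ there is an admissible $\widehat\gamma\preceq\gamma$ such that*
$$
\mathcal H(\widehat\gamma)\ge\mathcal H(\gamma),\qquad \operatorname{TV}_{(0,T)}(\widehat\gamma_v)\le C_vM_v\quad\text{for all }v,
$$
*where $C_v$ depends only on $P_v$, $\mathcal A_v$ and $h_v\doteq(h_i)_{i\in v}$. Item 2 of Theorem 2.1 holds at every junction where $h_v$ is orthogonal to $P_v$. In particular, for BV data, $\mathcal J+\mathcal H$ has a maximizer of bounded variation.*

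The last result shows that strict concavity is not enough.

**Theorem 2.4.** *Let $f$ satisfy (C), and assume that for some $u_0\in(0,R)$ and $\lambda>0$*
$$
f(u_0+\delta)=f(u_0)+\lambda\delta+o(\delta^2)\qquad\text{as }\delta\to0. \tag{2.10}
$$
*Then there are a time $T$ and a network with BV data such that every control maximizing the total flux into the outgoing half-lines has infinite total variation. The network has three junctions with constant distribution matrices, four bounded roads with flux $f$, and seven half-lines with fluxes satisfying (UC).*

*If $f$ is affine near $u_0$, the data can also be taken of class $C^1$, and every maximizer has infinite variation on each subinterval of a fixed time interval.*

## 3. The admissible controls form a convex set

In this section we prove Proposition 2.1. We work on one road and drop its index. The function $G$ is convex and positively homogeneous, hence subadditive, and it is nondecreasing in $\tau$. Since $f(u)\le\Lambda\min\{u,R-u\}$, we have
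$$
G(\tau,0)=c\max\{\tau,0\},\qquad G(\tau,z)=R\max\{-z,0\}\quad\text{if }|z|\ge\Lambda\tau. \tag{3.1}
$$

We use the Lax–Hopf formula in the following form. If $W_0:\mathbb R\to\mathbb R$ is Lipschitz continuous and $-W_0'\in[0,R]$, then
$$
W(t,x)=\min_{|y-x|\le\Lambda t}\{W_0(y)+G(t,x-y)\}
$$
solves $\partial_tW=f(-\partial_xW)$ a.e., and $-\partial_xW$ is the Kružkov solution on the line with datum $-W_0'$. Under (UC), see [14] and [9, Section 11.4]. The general case follows by approximating $f$ uniformly with equi-Lipschitz fluxes satisfying (UC), because both the formula and the Kružkov solution pass to the limit.

*Proof of Proposition 2.1.*

**Step 1. The inequalities are necessary.** The gradient of a count function lies a.e. in $\Omega$, and its domain is convex. Hence
$$
W(p)-W(p')\le G(p-p')\qquad\text{for all }p,p'\in[0,T]\times\overline I. \tag{3.2}
$$
Take $p=(t,x_i)$. The choice $p'=(0,y)$ gives (2.4), and $p'=(s,x_{i^*})$ gives (2.5).

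**Step 2. Extension of the boundary values.** Assume (2.4) and (2.5). On $\Gamma\doteq(\{0\}\times\overline I)\cup([0,T]\times\partial I)$ define
$$
w(0,y)\doteq\overline W(y),\qquad w(t,x_i)\doteq\overline W(x_i)+N_i(t).
$$
Then $w$ satisfies (3.2) for $p,p'\in\Gamma$. If $p$ lies on a lateral side, this follows from (2.4), (2.5) or $0\le\gamma_i\le c$, according to the position of $p'$. If $p=(0,y)$ and $p'=(s,y')$, then by (3.1)
$$
w(p)-w(p')\le\overline W(y)-\overline W(y')\le G(-s,y-y').
$$
Therefore the function
$$
W(p)\doteq\inf_{p'\in\Gamma}\{w(p')+G(p-p')\} \tag{3.3}
$$
equals $w$ on $\Gamma$. By subadditivity it satisfies (3.2). In particular it is Lipschitz continuous, and $u\doteq-\partial_xW\in[0,R]$.

**Step 3. The function $u$ is an entropy solution.** Fix $p=(t,x)$ with $t>0$ and $x\in I$. We claim that the infimum (3.3) is attained in the cone $\{(s,y):|x-y|\le\Lambda(t-s)\}$.

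Let $p'\in\Gamma$ lie outside the cone, say to the left of $x$. Let $p''$ be the point where the left edge of the cone, followed backward from $p$, first meets $\Gamma$. The vectors $p-p'$, $p-p''$ and $p''-p'$ all lie in the sector $\{z\ge\Lambda\max\{\tau,0\}\}$, on which $G$ is linear by (3.1). Thus
$$
w(p'')+G(p-p'')\le w(p')+G(p''-p')+G(p-p'')=w(p')+G(p-p').
$$
The right side is treated in the same way, and the claim follows by compactness.

Now let $0\le t_0<t$ and $\Lambda(t-t_0)<\operatorname{dist}(x,\partial I)$. The segment from a minimizer in the cone to $p$ meets the line of time $t_0$. By homogeneity of $G$ and by (3.2),
$$
W(t,x)=\min_{|y-x|\le\Lambda(t-t_0)}\{W(t_0,y)+G(t-t_0,x-y)\}.
$$
So, near each point of $[0,T]\times I$, the function $u$ agrees with a Kružkov solution on the line. The case $t_0=0$ gives the initial datum. Hence $u$ is an entropy solution with count function $W$ and with fluxes $\gamma_i$.

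Finally, $D_i\ge0$ and $\phi_i\ge0$ by (3.1), so that $0\in\mathcal U$. All the conditions are convex and weakly closed, and $\mathcal U$ is bounded. ∎

**Remark 3.1.** Cutting a road by a new 1-1 junction, where only the conservation of mass is imposed, does not change the fluxes attainable at the original ports. In one direction, it suffices to restrict the solution. In the other, the count functions of the pieces paste, up to constants, into a function $\widetilde W$ with gradient in $\Omega$. Steps 1–3 apply to its boundary values. They give an entropy solution on the whole road, whose count function (3.3) satisfies $W\ge\widetilde W$. In particular, a road from a junction to itself can be handled by cutting it at its midpoint.

We record some formulas valid under (UC). Let $\omega(\xi)$ be the maximizer of $f(u)-\xi u$ on $[0,R]$. The function $\omega$ is nonincreasing, has Lipschitz constant at most $1/\kappa$, and is locally constant for $|\xi|>\Lambda$. Moreover $(f\circ\omega)'(\xi)=\xi\omega'(\xi)$ a.e. For $\tau>0$ and $\xi=z/\tau$ we have
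$$
\partial_\tau G=f(\omega(\xi)),\qquad \partial_zG=-\omega(\xi), \tag{3.4}
$$
$$
0\le\partial_\tau^2G=\frac{\xi^2|\omega'(\xi)|}{\tau}\le\min\Big\{\frac{\Lambda^2}{\kappa\tau},\ \frac{\Lambda^3}{\kappa|z|}\Big\}. \tag{3.5}
$$
Since $\phi_i$ is constant for $\tau\le L/\Lambda$, it follows that
$$
\phi_i\in C^{1,1}(\mathbb R),\qquad 0\le\phi_i''\le\frac{\Lambda^3}{\kappa L}. \tag{3.6}
$$
If $x_i$ is the right end of its road, (2.2) reads
$$
D_i(t)=\min_{0\le z\le L}\Psi(t,z),\qquad \Psi(t,z)\doteq\int_0^z\overline u(x_i-y)\,dy+G(t,z). \tag{3.7}
$$
By (3.1), the minimum is attained at some $z\le\Lambda t$. If $D_i$ is differentiable at $t>0$ and $z$ is a minimizer, then $D_i'(t)=f(\omega(z/t))$.

## 4. Optimal controls with unbounded variation

In this section every half-line carries one of the fluxes
$$
F_c(u)\doteq\tfrac c4\,u(4-u),\qquad u\in[0,4],
$$
whose maximum is $c$. For the constant datum $2$, one has $D(t)=ct$. The next lemma prescribes the mass arriving from an incoming half-line.

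**Lemma 4.1.** *Let $b:[0,+\infty)\to\mathbb R$ be Lipschitz continuous, with $b(0)=0$. Assume that $b'$ is locally Lipschitz continuous on $(0,+\infty)$, with $|b'|\le1/4$ and $|tb''|\le1$. Then there is a datum $\overline u$ on $(-\infty,0)$ such that $D(t)=t+b(t)$ for the flux $F_2$. If $b''$ is bounded and has bounded support, then $\overline u\in BV$. If in addition $b\in C^2$, then $\overline u\in C^1$.*

*Proof.* Here $\omega(\xi)=2-\xi$ for $|\xi|\le2$. Set $\xi(t)\doteq\sqrt{2-2b'(t)}$, so that $F_2(\omega(\xi(t)))=1+b'(t)$. The function $z(t)\doteq t\xi(t)$ has derivative $(\xi^2-tb'')/\xi$, which lies between two positive constants. We define $\overline u(-z(t))\doteq\omega(\xi(t))$, which has the stated regularity.

At the point $z=z(s)$ we have $\partial_z\Psi(t,z)=\omega(z/s)-\omega(z/t)$. This is nonpositive for $s<t$ and nonnegative for $s>t$. Hence $z(t)$ is a minimizer in (3.7), and $D'=1+b'$. ∎

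**Example 4.1.** Let two half-lines merge into a third one, all with flux $F_2$. Take the datum $2$ on the outgoing road, and incoming data with $D_1=t+b$ and $D_2=t-b$. The incoming fluxes $1+b'$ and $1-b'$ are admissible and saturate the outgoing road. Any maximizer of the total flux must then satisfy $N_1+N_2=2t=D_1+D_2$, so this is the only one.

Thus optimal controls need not be piecewise constant, nor of class $C^1$. The choice $b'(t)=\frac14\sin\log t$ shows that the rate $1/t$ in (2.8) is attained. It also shows that the value of (2.7) may be infinite for data that are not BV.

### 4.1. A network with three junctions

Let $f$ be as in Theorem 2.4. If $f$ is affine on a nondegenerate interval containing $u_0$, we move $u_0$ to the interior of that interval. After rescaling $u$, $f$ and $x$, we may assume $f(u_0)=\lambda=1$. Then $c\doteq\max f>1$ and $\theta>u_0$. We fix $T=5$ and $\eta>0$ such that
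$$
\eta\le\tfrac12,\qquad 1+\eta\le c,\qquad 10\,\eta\le\theta-u_0 .
$$
The roads are the following.

| Roads | Type | Flux | Datum |
|---|---|---|---|
| $S^+,S^-$ | incoming half-lines | $F_{3(1+\eta)}$ | $2$ |
| $Z_1,Z_2$ | incoming half-lines | $F_2$ | such that $D=t+b_j$ |
| $B_1^\pm,B_2^\pm$ | lengths $L_j^\pm\ge1$ | $f$ | $u_0$ |
| $X_0$ | outgoing half-line | $F_2$ | $2$ |
| $X_1,X_2$ | outgoing half-lines | $F_3$ | $2$ |

At the first junction, the traffic of $S^\pm$ is divided in equal thirds among $X_0$, $B_1^\pm$ and $B_2^\pm$. At the other two, $B_j^+$, $B_j^-$ and $Z_j$ merge into $X_j$, for $j=1,2$. The lengths and the functions $b_j$ are chosen below.

The total flux into $X_0,X_1,X_2$ is at most $8T$. We call a control *saturating* if it attains this value. If saturating controls exist, they are exactly the maximizers.

Let $\mathcal X$ be the set of $\eta$-Lipschitz functions $\zeta:\mathbb R\to\mathbb R$ that vanish on $(-\infty,0]$ and are constant on $[T,+\infty)$. With $G$ associated to $f$, set
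$$
\psi_L(r)\doteq u_0L+G(L+r,L)-(L+r),\qquad Q_L\zeta(t)\doteq\inf_{s\in\mathbb R}\{\zeta(s)+\psi_L(t-L-s)\}.
$$
We have $(1,-u_0)\in\Omega$ and $G(a,a)=a(1-u_0)$ for $a\ge0$. Hence $\psi_L$ is convex and nonnegative, and $\psi_L(0)=0$. The function $Q_L\zeta$ is $\eta$-Lipschitz, being an infimum of translates of $\zeta$ plus constants.

**Lemma 4.2.** *Consider a road with flux $f$, datum $u_0$ and length $L\ge1$, whose entering count is $t+\zeta(t)$ with $\zeta\in\mathcal X$. Then $t+Q_L\zeta(t)$ is a possible exit count, and it is the largest one.*

*Proof.* Write the exit count as $t+y(t)$. Conditions (2.4) and (2.5) state that, for $s,t\in[0,T]$ and $z\in[0,L]$:

- (i) $y(t)\le\zeta(s)+\psi_L(t-L-s)$;
- (ii) $y(t)\le u_0z+G(t,z)-t$;
- (iii) $\zeta(t)-y(s)\le G(t-s,-L)-(t-s)-u_0L$;
- (iv) $t+\zeta(t)\le G(t,-z)-u_0z$.

We first extend (i) to all real $s$, which gives $y\le Q_L\zeta$. The function $\psi_L$ is monotone on each side of $0$. So the case $s>T$ follows from the case $s=T$, and the case $s<0$, $t\ge L$ follows from the case $s=0$. If $s<0$ and $t<L$, then (ii) with $z=t$ gives $y(t)\le0$, which suffices.

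Conversely, let $y=Q_L\zeta$. Then $y(0)=0$, because $\psi_L(0)=0$ and $\psi_L(-L-s)=u_0L+s\ge\eta s$ for $s>0$. Both fluxes lie in $[1-\eta,1+\eta]\subset[0,c]$, and (i) is clear. Choosing $s=z-L$ and using subadditivity, we get
$$
y(t)\le\psi_L(t-z)\le u_0L+G(t,z)+G(L-z,L-z)-(L+t-z),
$$
and the right-hand side is that of (ii). Since $(1,-\theta)\in\Omega$, the right-hand side of (iii) is at least $(\theta-u_0)L\ge2\eta T$, so (iii) holds. Since $(c,-\theta)\in\Omega$, the right-hand side of (iv) is at least $ct$, so (iv) holds. ∎

**Lemma 4.3.** *The counts of a saturating control on $S^\pm$ are $3(t\pm\zeta(t))$, where $\zeta\in\mathcal X$ and*
$$
Q_{L_j^+}\zeta+Q_{L_j^-}(-\zeta)+b_j\ge0\quad\text{on }[0,T],\qquad j=1,2. \tag{4.1}
$$
*Conversely, every such $\zeta$ comes from a saturating control.*

*Proof.* The saturation of $X_0$ means that $\gamma_{S^+}+\gamma_{S^-}=6$. Both terms are at most $3(1+\eta)$, so the counts have the stated form. The count entering $B_j^\pm$ is then $t\pm\zeta$. The count of $X_j$ is $3t$ and that of $Z_j$ is at most $t+b_j$, so Lemma 4.2 yields (4.1).

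Conversely, use the largest exit counts on $B_j^\pm$, and the count $t-Q_{L_j^+}\zeta-Q_{L_j^-}(-\zeta)$ on $Z_j$. The latter has derivative in $[1-2\eta,1+2\eta]\subset[0,2]$, and it satisfies (2.4) by (4.1). ∎

### 4.2. Proof of Theorem 2.4 when $f$ is affine near $u_0$

Reduce $\eta$ so that $f$ is affine on $[u_0-\eta,u_0+\eta]$. Testing (2.1) with the points $(1\pm\eta,-(u_0\pm\eta))$ gives $\psi_L(r)\ge\eta|r|$. Therefore $Q_L\zeta=\zeta(\cdot-L)$.

Fix an irrational $\alpha\in(0,1)$, and take $L_1^+=2$, $L_1^-=L_2^+=1$, $L_2^-=1+\alpha$. Then (4.1) becomes
$$
\zeta(t-1)-\zeta(t-2)\le b_1(t),\qquad \zeta(t-1-\alpha)-\zeta(t-1)\le b_2(t). \tag{4.2}
$$

**Step 1. Choice of the data.** By Dirichlet's approximation theorem there are positive integers $q_k$ with $q_{k+1}\ge4q_k$ and $\operatorname{dist}(q_k\alpha,\mathbb Z)\le1/q_k$. For $0<\varepsilon\le\eta$ set
$$
p(t)\doteq\varepsilon\sum_{k\ge1}2^{-k}\,\frac{\sin(2\pi q_kt)}{2\pi q_k},\qquad Y(t)\doteq p(t-\alpha)-p(t).
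$$
The function $p$ is $1$-periodic and of class $C^1$, with $|p|,|p'|\le\varepsilon$. The second derivative of the $k$-th term of $Y$ is bounded by $4\pi^2\varepsilon2^{-k}$. Hence $Y\in C^2$, with norm $O(\varepsilon)$.

Take smooth cutoffs $\varphi_1,\varphi_2$ with values in $[0,1]$. The first is supported in $(0,3)$ and equals $1$ on $[1,2]$. The second is supported in $(1,6)$ and equals $1$ on $[2,5]$. Set
$$
b_1\doteq4\varepsilon\varphi_1,\qquad b_2\doteq4\varepsilon\varphi_1+\varphi_2Y .
$$
For small $\varepsilon$, Lemma 4.1 provides data in $C^1\cap BV$ on $Z_1$ and $Z_2$.

The element of $\mathcal X$ that equals $p$ on $[0,5]$ solves (4.2). Indeed:

- for $t\le1$, the left-hand sides vanish and $b_j\ge0$;
- for $t\in[1,2]$, they are at most $2\varepsilon\le b_j$;
- for $t\in[2,5]$, they equal $0$ and $Y(t)$.

So saturating controls exist. Moreover, for this solution both inequalities are equalities on $[3,5]$.

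**Step 2. All maximizers agree on a time window.** Let $\zeta$ be any solution of (4.2), and set $d\doteq\zeta-p$. Subtracting the equalities just found, we obtain
$$
d(s+1)\le d(s)\quad\text{on }[1,3],\qquad d(s-\alpha)\le d(s)\quad\text{on }[2,4].
$$
Consider the map of $[2,3+\alpha)$ that sends $s$ to $s+1$ if $s<2+\alpha$, and to $s-\alpha$ otherwise. It is the rotation by $1$ of a circle of length $1+\alpha$, so all its forward orbits are dense. The continuous function $d$ does not increase along any of them, and is therefore constant on this interval. Thus every maximizer satisfies $\gamma_{S^+}=3(1+p')$ a.e. on $(2,3)$.

**Step 3. The variation is infinite.** Suppose that $p'$ has bounded variation on an open interval. Let $\varphi\ge0$ be a nonzero smooth function with compact support there. Integration by parts gives
$$
\int\varphi\,p'\cos(2\pi q_kt)\,dt=O(1/q_k).
$$
On the other hand, $|q_k\pm q_l|\ge q_k/2$ for $l\ne k$. Expanding $p'$, the same integral equals $\varepsilon2^{-k-1}\int\varphi+O(1/q_k)$. This is impossible, because $2^{-k}q_k\to\infty$. ∎

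### 4.3. Proof of Theorem 2.4 in the remaining case

Now $u_0$ is the only maximizer of $f(u)-u$. We take all the lengths equal to $1$ and write $\psi\doteq\psi_1$. The support function $G$ is differentiable at $(1,1)$, and $\psi$ has a minimum at $0$, so $\psi(r)=o(r)$.

Testing (2.1) with $u=u_0+\delta$ and $q=f(u)$, and using (2.10), we get $\psi(r)\ge r\delta+o(\delta^2)$ for $|r|\le1$. Taking for $\delta$ an arbitrarily large multiple of $r$, we conclude that
$$
\psi(r)/r\to0,\qquad \psi(r)/r^2\to+\infty\qquad\text{as }r\to0. \tag{4.3}
$$
We choose $b_1=b_2=b(\cdot-1)$, where $b\ge0$ is supported in $[0,1]$. Then (4.1) becomes
$$
m_\zeta^+(t)+m_\zeta^-(t)\le b(t)\quad\text{on }[-1,4], \tag{4.4}
$$
where
$$
m_\zeta^\pm(t)\doteq\sup_{s\in\mathbb R}\{\pm(\zeta(s)-\zeta(t))-\psi(t-s)\}\ge0 .
$$

**Step 1. Solutions can be glued at the zeros of $b$.** Let $a\in[0,1]$ and $b(a)=0$. Every solution of (4.4) satisfies
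$$
|\zeta(s)-\zeta(a)|\le\psi(a-s)\qquad\text{for all }s, \tag{4.5}
$$
so that $\zeta'(a)=0$ by (4.3).

Given two solutions $\zeta_1,\zeta_2$, let $\zeta\in\mathcal X$ have derivative $\zeta_1'$ before $a$ and $\zeta_2'$ after $a$. It satisfies (4.5) as well. If $a$ lies between $t$ and $s$, convexity gives $\psi(t-s)\ge\psi(t-a)+\psi(a-s)$. Hence
$$
\pm(\zeta(s)-\zeta(t))-\psi(t-s)\le\pm(\zeta(a)-\zeta(t))-\psi(t-a).
$$
Thus, in the definition of $m^\pm_\zeta(t)$, it suffices to take $s$ on the same side of $a$ as $t$. It follows that $\zeta$ solves (4.4).

**Step 2. Choice of $b$.** Fix $\beta\in C_c^\infty((0,1))$ with $\beta\ge0$, $|\beta''|\le1/4$, and $\beta\ge\beta_0>0$ on $[1/4,3/4]$. For each $n\ge1$ set $M\doteq2^n$ and $K\doteq\max\{12M,\,M^2/(2\beta_0)\}$. By (4.3) and convexity, we can choose $w>0$ such that $2^{-n}/w$ is an integer, $Mw\le\eta$, and
$$
\psi(r)\ge K|r|\min\{|r|,w\}\qquad\text{for all }r .
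$$
Divide $[2^{-n},2^{1-n}]$ into intervals $J=[a,a+w]$, and set $b(t)\doteq w^2\beta((t-a)/w)$ on each of them. Then $b\in C^{1,1}$ and $|b'|,|b''|\le1/4$. So Lemma 4.1 provides BV data on $Z_1$ and $Z_2$.

Let $\zeta_J\in\mathcal X$ have derivative $Mw$ on the middle third of $J$, and zero elsewhere. With $r=t-s$ we have
$$
|\zeta_J(s)-\zeta_J(t)|-\psi(r)\le Mw|r|-K|r|\min\{|r|,w\}.
$$
The right-hand side is nonpositive for $|r|\ge w/12$, and it never exceeds $M^2w^2/(4K)\le\beta_0w^2/2$. If $t$ is outside the middle half of $J$, then $\zeta_J(s)=\zeta_J(t)$ for $|r|\le w/12$. Hence $m^\pm_{\zeta_J}$ vanishes outside the middle half of $J$, and it is at most $b/2$ on it. So $\zeta_J$ solves (4.4).

**Step 3. Conclusion.** The solutions of (4.4) in $\mathcal X$ form a nonempty compact set for the uniform norm. Let $\zeta_{max}\le\eta T$ be the largest value of $\zeta(T)$ among them. We replace the datum on $S^-$ by $4\cdot\mathbf 1_{(-\ell,0)}$, where $4\ell=3(T-\zeta_{max})$. By (3.7), on this road we now have
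$$
D(t)=\min\{3(1+\eta)t,\ 4\ell\}.
$$
The only effect on Lemma 4.3 is the additional condition $\zeta(T)\ge\zeta_{max}$. Therefore saturating controls exist, and each of them has $\zeta(T)=\zeta_{max}$.

Fix such a $\zeta$. By Step 1, replacing $\zeta'$ by $\zeta_J'$ on $J$ gives another solution of (4.4). By maximality,
$$
\zeta(a+w)-\zeta(a)\ge Mw^2/3 .
$$
Since $b$ vanishes near the ends of $J$, so does $\zeta'$. Thus $\operatorname{TV}_J(\zeta')\ge Mw/3$. Each interval $[2^{-n},2^{1-n}]$ then contributes at least $1/3$, and $\gamma_{S^+}=3(1+\zeta')$ has infinite variation. ∎

**Remark 4.1.** The change of variables $x\mapsto-x$, $u\mapsto R-u$ reverses all the roads and leaves $\mathcal U$ unchanged. It gives the same conclusion for $\lambda<0$, with polyhedral junctions and with the total inflow as functional.

Let now $f\in C^2$ satisfy (C), with $f''\neq0$ at $0$, $\theta$ and $R$. Consider all networks whose roads carry either $f$ or fluxes satisfying (UC). By Theorems 2.2 and 2.4, the value of (2.7) is finite for all such networks, all BV data and all functionals (2.6) if and only if $f$ satisfies (UC).

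## 5. Every admissible control can be made Lipschitz continuous

We begin with the conformal decomposition of [17], in the form that we need.

**Lemma 5.1.** *Every $d\in\operatorname{span}(P_v)$ is a finite, possibly empty, sum of elementary directions $r^l$ with the following property. For every $a\in\mathcal A_v$, each number $a\cdot r^l$ lies between $0$ and $a\cdot d$. In particular, $|d_i|=\sum_l|r_i^l|$ for every $i\in v$.*

*Proof.* Consider the cone of vectors $r\in\operatorname{span}(P_v)$ such that, for all $a\in\mathcal A_v$,
$$
a\cdot r\ge0\ \text{ if }a\cdot d\ge0,\qquad a\cdot r\le0\ \text{ if }a\cdot d\le0 .
$$
It is polyhedral and contains $d$. It contains no line, because $\mathcal A_v$ includes the coordinate vectors. So $d$ is a sum of vectors lying on extreme rays. Each extreme ray spans a line cut out in $\operatorname{span}(P_v)$ by some of the equations $a\cdot r=0$, so these vectors are elementary. For each $a$, the numbers $a\cdot r^l$ have a common sign and add up to $a\cdot d$. ∎

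### 5.1. Proof of Theorems 2.1 and 2.3

We treat general $V_0$ and $h$. Theorem 2.1 is the case $h=0$, and Theorem 2.3 is the case $V_0=V$.

By Lemma A.1 in the Appendix, the positive part of $D_i''$ is a function $\mu_i$. We set
$$
\sigma_i\doteq\mu_i+\frac{\Lambda_i^3}{\kappa_iL_i},\qquad \sigma_v\doteq\chi_v\sum_{i\in v}\sigma_i .
$$
By the same lemma, $\sigma_v$ is bounded by the right-hand side of (2.8), and $\int_0^T\sigma_v\le M_v$.

**Step 1. A discrete problem.** Fix an integer $n$, and set $\delta\doteq T/n$ and $t_k\doteq k\delta$. A *discrete control* is a function $g$ such that:

- $g$ takes a constant value $g^k\in\prod_vP_v$ on each interval $(t_{k-1},t_k)$;
- its counts satisfy (2.4) and (2.5) whenever $s$ and $t$ are grid points.

Let $\gamma^\delta$ be obtained by averaging $\gamma$ on each interval. It has the same counts as $\gamma$ on the grid, so it is a discrete control. Moreover $\gamma^\delta\preceq\gamma$, by Jensen's inequality and because
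$$
\operatorname{TV}(\gamma_i^\delta)\le\frac1\delta\int_0^{T-\delta}|\gamma_i(t+\delta)-\gamma_i(t)|\,dt\le\operatorname{TV}(\gamma_i).
$$
Let $\mathcal S$ be the set of discrete controls $g\preceq\gamma$ with $g_v=\gamma_v^\delta$ for $v\notin V_0$. It is nonempty and compact. Among the maximizers of $\mathcal H$ on $\mathcal S$, we choose one of least $L^2$ norm. We call it $g$, and we denote its counts by $N_i$.

**Step 2. The jump at a blocked port is small.** Fix $v\in V_0$ and $2\le k\le n-1$. Set $d\doteq g_v^{k+1}-g_v^k$, so that
$$
\delta\,d_i=N_i(t_{k+1})-2N_i(t_k)+N_i(t_{k-1}),\qquad i\in v. \tag{5.1}
$$
We regard the counts at the other junctions as fixed. Since $i^*\notin v$, the discrete constraints involving $i\in v$ say the following. On the grid, $N_i$ lies below the *upper obstacles*
$$
D_i,\qquad N_{i^*}(t_l)+\phi_i(\,\cdot-t_l),\quad 0\le l\le n,
$$
and above the *lower obstacles*
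$$
N_{i^*}(t_l)-\phi_{i^*}(t_l-\cdot\,),\quad 0\le l\le n .
$$
On a half-line only $D_i$ is present. By (3.6), every upper obstacle has second derivative at most $\sigma_i$, and every lower obstacle has second derivative at least $-\sigma_i$. No regularity of $N_{i^*}$ is used here.

We call the port $i$ *blocked* in either of two cases:

- $d_i>0$, and $N_i$ touches an upper obstacle at $t_k$;
- $d_i<0$, and $N_i$ touches a lower obstacle at $t_k$.

Let $\Delta_k(t)\doteq\max\{1-|t-t_k|/\delta,\,0\}$. The second difference of an obstacle $O$ at $t_k$ equals $\delta\int\Delta_k\,O''$. In the first case it bounds (5.1) from above, and in the second case from below. Hence
$$
|d_i|\le\int\Delta_k\,\sigma_i\,dt\qquad\text{if }i\text{ is blocked}. \tag{5.2}
$$

**Step 3. Pieces of the jump that avoid the blocked ports.** Decompose $d=\sum_lr^l$ by Lemma 5.1. We claim that if a term $r=r^l$ vanishes at all the blocked ports, then
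$$
h_v\cdot r<0. \tag{5.3}
$$
For $0<\varepsilon\le1/2$, define $\widetilde g$ by replacing $g_v^k$ and $g_v^{k+1}$ with
$$
g_v^k+\varepsilon r\qquad\text{and}\qquad g_v^{k+1}-\varepsilon r .
$$
For each $a\in\mathcal A_v$, the two new values of the corresponding linear form lie between the two old ones, in the same order and with the same sum. So the new vectors belong to $P_v$, and none of the integrals $\int\Phi(g_i)$ increases.

The jump of $g_i$ at $t_k$ decreases in modulus by $2\varepsilon|r_i|$. Each of the neighbouring jumps increases by at most $\varepsilon|r_i|$. Therefore $\widetilde g\preceq g\preceq\gamma$.

The only counts that change on the grid are the $N_i(t_k)$ with $i\in v$, which become $N_i(t_k)+\delta\varepsilon r_i$. If $r_i>0$, then $d_i>0$ and $i$ is not blocked. So this count moves up, and it lies strictly below its finitely many upper obstacles. The case $r_i<0$ is symmetric. Hence $\widetilde g\in\mathcal S$ for small $\varepsilon$.

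Since $r_id_i\ge r_i^2$ for every $i$, we have
$$
\mathcal H(\widetilde g)-\mathcal H(g)=\varepsilon\delta^2\,h_v\cdot r,\qquad \|\widetilde g\|_{L^2}^2-\|g\|_{L^2}^2=-2\varepsilon\delta\sum_{i\in v}(r_id_i-\varepsilon r_i^2)<0 .
$$
By the choice of $g$, this forces (5.3).

**Step 4. The discrete estimate.** Write $d=d'+d''$, where $d'$ collects the terms $r^l$ that are nonzero at some blocked port. Each such term satisfies $|r^l|\le\chi_v\sum_{i\text{ blocked}}|r^l_i|$. By Lemma 5.1 and (5.2),
$$
|d'|\le\chi_v\sum_{i\text{ blocked}}|d_i|\le\int\Delta_k\,\sigma_v\,dt. \tag{5.4}
$$
Fix $0<s<t\le T$, and let $\delta<s$. If $h_v$ is orthogonal to $P_v$, then (5.3) cannot hold, so $d''=0$. Summing (5.4) over the grid points in $(s,t)$, we obtain
$$
\operatorname{TV}_{(s,t)}(g_v)\le\int_{s-\delta}^{t+\delta}\sigma_v . \tag{5.5}
$$

Otherwise, let $H_v$ be the maximum of $|r|/|h_v\cdot r|$ over the elementary directions with $h_v\cdot r\ne0$. Set $K_v\doteq H_v\sum_{i\in v}|h_i|$. By (5.3),
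$$
|d''|\le-H_v\,h_v\cdot d''\le-H_v\,h_v\cdot d+K_v|d'| .
$$
The terms $h_v\cdot d$ telescope when we sum over $k$. Therefore
$$
\operatorname{TV}_{(s,t)}(g_v)\le(1+K_v)\int_{s-\delta}^{t+\delta}\sigma_v+K_v\max_{i\in v}c_i . \tag{5.6}
$$

**Step 5. Passage to the limit.** Along a subsequence $n\to\infty$, the controls $g$ converge weakly in $L^2$ to some $\widehat\gamma$, and their counts converge uniformly. The limit takes values in $\prod_vP_v$. It satisfies (2.4) and (2.5), because $D_i$ and $\phi_i$ are continuous. So $\widehat\gamma\in\mathcal U$ by Proposition 2.1.

Lower semicontinuity gives $\widehat\gamma\preceq\gamma$. Since $\gamma^\delta\to\gamma$, we also have $\widehat\gamma_v=\gamma_v$ for $v\notin V_0$, and $\mathcal H(\widehat\gamma)\ge\mathcal H(\gamma)$.

If $v\in V_0$ and $h_v$ is orthogonal to $P_v$, then (5.5) yields
$$
\operatorname{TV}_{(s,t)}(\widehat\gamma_v)\le\int_s^t\sigma_v\qquad\text{for all }0<s<t\le T .
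$$
This proves the local Lipschitz continuity, together with (2.8) and (2.9). At the other junctions of $V_0$, (5.6) gives $\operatorname{TV}_{(0,T)}(\widehat\gamma_v)\le(1+2K_v)M_v$.

Finally, $\mathcal J+\mathcal H$ is weakly upper semicontinuous, so it has a maximizer $\gamma\in\mathcal U$. The corresponding $\widehat\gamma$ is a maximizer too. ∎

### 5.2. Proof of Corollary 2.1 and of Theorem 2.2

*Proof of Corollary 2.1.* Cut every road at distance $\ell$ from each of its ports. Apply Theorem 2.1 to the new network, taking for $V_0$ the set of the original junctions. All the roads adjacent to $V_0$ have length $\ell$. The fluxes at the cuts are unchanged, so we may keep the original solutions on the pieces that do not touch $V_0$. The conclusion follows from Remark 3.1. ∎

*Proof of Theorem 2.2.* The set $\mathcal U$ is convex and weakly compact. The functionals $-\mathcal J$ and $\mathcal F$ are convex and weakly lower semicontinuous. Hence the solutions of (2.7) form a nonempty, convex, weakly compact set. It has a unique element $\gamma^*$ of least $L^2$ norm.

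Apply the construction of Section 5.1 to $\gamma^*$, with $V_0=V$ and $h=0$. Since $\widehat\gamma\preceq\gamma^*$, we have
$$
\mathcal J(\widehat\gamma)\ge\mathcal J(\gamma^*),\qquad \mathcal F(\widehat\gamma)\le\mathcal F(\gamma^*),\qquad \|\widehat\gamma\|_{L^2}\le\|\gamma^*\|_{L^2}.
$$
Therefore $\widehat\gamma=\gamma^*$, which proves item 1.

Suppose that no port of $v$ is in contact at any time in $[s,t]\subset(0,T)$. By compactness, the corresponding inequalities hold with a uniform gap. The discrete counts converge uniformly, so for large $n$ no port of $v$ is blocked at the grid points of $[s,t]$. By Steps 3 and 4, the jumps of $g_v$ vanish there. Item 2 follows in the limit.

If $N_i(t)=D_i(t)$, then (2.4) and the continuity of $\gamma^*_i$ give
$$
D_i'(t^-)\le\gamma_i^*(t)\le D_i'(t^+).
$$
Since $D_i$ is locally semiconcave, we also have $D_i'(t^+)\le D_i'(t^-)$. This proves item 3. Item 4 follows from the convexity of $\mathcal U$. ∎

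## A. Appendix

The first bound below is of Oleinik type. The second is a variant of the estimates on flux traces in [10] and [2, Theorem A.1], for which we give a short direct proof.

**Lemma A.1.** *Assume (C) and (UC) on the road of the port $i$. Then $D_i$ is locally semiconcave on $(0,+\infty)$, and the positive part of the measure $D_i''$ is a function $\mu_i$ such that*
$$
\mu_i(t)\le\frac{\Lambda^2}{\kappa t},\qquad \int_0^{+\infty}\mu_i\,dt\le\Lambda\operatorname{TV}(\overline u)+c .
$$

*Proof.*

**Step 1. The pointwise bound.** By (2.2) and (3.5), the function $D_i(t)-\frac{\Lambda^2}{\kappa}\,t\log t$ is an infimum of concave functions. Hence it is concave.

**Step 2. Reductions.** By the symmetry $x\mapsto-x$, $u\mapsto R-u$, we may assume that $x_i$ is the right end of the road, so that (3.7) holds. We may also assume that $\overline u$ is continuous. Indeed, a BV datum is an $L^1$ limit, on bounded sets, of continuous data with no larger variation. The corresponding functions $D_i$ converge locally uniformly, and the mass of the positive part of $D_i''$ is lower semicontinuous.

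**Step 3. The minimizers are monotone.** Let $z(t)$ be the smallest minimizer in (3.7). By (3.4), $\partial_t\Psi(t,z)=f(\omega(z/t))$ is nonincreasing in $z\ge0$. So, for $t'>t$ and $z<z(t)$,
$$
\Psi(t',z)-\Psi(t',z(t))\ge\Psi(t,z)-\Psi(t,z(t))>0 .
$$
Thus $z(\cdot)$ is nondecreasing.

**Step 4. Conclusion.** The half-line $t>0$ splits into three consecutive intervals, possibly empty. At the points where $D_i$ is differentiable, the following holds.

- If $z(t)=0$, then $D_i'(t)=c$.
- If $0<z(t)<L$, then $\partial_z\Psi(t,z(t))=0$, and hence $D_i'(t)=f(\overline u(x_i-z(t)))$.
- If $z(t)=L$, then $D_i'(t)=f(\omega(L/t))$, which is nondecreasing in $t$.

Recall that $0\le D_i'\le c$. The first interval and its right endpoint carry no positive variation of $D_i'$. By Step 3, the second interval carries at most $\Lambda\operatorname{TV}(\overline u)$. The third one, together with its left endpoint, carries at most $c$. ∎
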